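\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{HJ-sampler: A short proof of exactness by one bounded martingale, for processes with classical forward equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HJ-sampler of Meng, Zou, Darbon and Karniadakis infers the past of a Markov process from its terminal value, by running a controlled process whose control comes from a Hamilton--Jacobi (HJ) equation. We give a short proof that, with the exact control, the sampled path has the posterior law. We kill the process at an arbitrary rate and divide the killed density by the original one. The quotient is a posterior expectation, and it yields a bounded martingale along the sampler. We assume that the marginal density is positive and that the killed densities are classical solutions of their forward equations. The conclusion holds for almost every observation, and for every observation when the posterior is given by a continuous likelihood. For stochastic differential equations, the same martingale shows that the sampler does not explode. We verify the assumptions for every prior, without growth conditions, when the coefficients are smooth and either elliptic, or of H\"ormander type with a positive marginal density. The Wasserstein error bound of the original paper, for Lipschitz drifts and a state-independent diffusion matrix, follows by a standard coupling.
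\end{abstract}

\section{Introduction}

Many inverse problems ask for the history of a random system whose present state is known. In Bayesian terms, a Markov process $Y$ starts from a prior, the value $Y_T=y$ is observed, and one wants samples of the earlier path. Meng, Zou, Darbon and Karniadakis~\cite{MZDK} approach this through the log transform. If $\mu(\cdot,t)$ is the density of $Y_t$, then $S(x,\tau)=\epsilon\log\mu(x,T-\tau)$ solves an HJ equation and defines a controlled process $Z$, the HJ-sampler. For the stochastic differential equation (SDE) $dY_t=b(Y_t,t)\,dt+\sqrt\epsilon\,dW_t$, it is
\[
dZ_\tau=\big(\nabla S(Z_\tau,\tau)-b(Z_\tau,T-\tau)\big)\,d\tau+\sqrt\epsilon\,dW_\tau,\qquad Z_0=y.
\]
The main result of~\cite{MZDK} is that $Z_\tau$ has the law of $Y_{T-\tau}$ given $Y_T=y$. It is derived for general processes, and then for SDEs with a state-dependent, possibly degenerate diffusion matrix. It is not stated as a numbered theorem, and the regularity it needs is left implicit.

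Two arguments are given there. The first multiplies a solution of the Kolmogorov forward equation by a solution of the backward equation with Dirac data. The product is the posterior density, and a long expansion \cite[Appendix~C.1]{MZDK} shows that it solves the Fokker--Planck equation of $Z$. To conclude, one also needs a uniqueness theorem for that equation, and one obtains the marginals only. The second argument, credited there to A.~Doucet, conditions the time reversal theorem for diffusions~\cite{Anderson} on the starting point. This gives the path law, but leaves the work to that theorem. Its established proofs use weak solutions of both Kolmogorov equations~\cite{HP}, Malliavin calculus~\cite{MNS}, or finite entropy and Girsanov's theorem~\cite{Follmer,CCGL}.

In this work, we \emph{divide two forward solutions}. Let $\mu^f$ be the density of $Y$ killed at a rate $f(x,t)$. Then
\begin{equation}\label{eq:idea}
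\E\Big[e^{-\int_0^Tf(Y_t,t)\,dt}\,\Big|\,Y_T=y\Big]
=\frac{\mu^f(y,T)}{\mu(y,T)}
=\E\Big[e^{-\int_0^Tf(Z_{T-t},t)\,dt}\Big].
\end{equation}
The first equality is Bayes' rule. The second is the quotient rule followed by It\^o's formula. Since $f$ is arbitrary, the two path laws agree. The proof uses no backward equation for $Y$, no Dirac data, no change of measure, and no uniqueness theorem for a Fokker--Planck equation or a martingale problem. It needs no estimate on $\nabla S$ either, because the quotient lies between $0$ and $1$.

Our regularity assumption is that $\mu>0$ and that the killed densities solve their forward equations classically. Under it, we prove~\eqref{eq:idea} for almost every $y$, and for every $y$ when Bayes' formula with a continuous likelihood defines the posterior. For general processes the sampler is assumed to exist, as in~\cite{MZDK} (Theorem~\ref{thm:general}). For SDEs we prove that it exists (Theorem~\ref{thm:sde}). Proposition~\ref{prop:check} gives conditions on the coefficients that imply the assumption and cover all the numerical examples of~\cite{MZDK}.

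The ingredients have precedents. The generator of $Z$ is the classical generator of the reversed process, called the cogenerator in~\cite{CG}. Fontbona and Jourdain~\cite{FJ} study ratios of marginal densities as backward martingales, taking time reversal as an input. Two recent papers are closest to ours. Porteous et al.~\cite[Section~2]{PPMSD} give, for unit diffusion, the equation and the Feynman--Kac formula for a ratio of two forward solutions with reaction terms. This is the second equality of~\eqref{eq:idea} in their setting, and they use it to compute the bias of guided samplers. Bozorgnia~\cite[Section~3]{Boz} shows, for score-based generative models, that the reverse SDE started at any point has the backward transition kernels of the forward process, and that posterior expectations are bounded martingales along it. Our contribution is to use the killing rate as a free test function. One identity then gives the whole path law, without passing through transition kernels, and the same identity excludes explosion.

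Section~\ref{sec:log} derives the equation for the quotient and its Bayesian meaning. Section~\ref{sec:sampler} proves exactness, first for general processes and then for SDEs. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:summary} notes the limitations. Appendix~\ref{app:check} checks the regularity assumption, and Appendix~\ref{app:error} proves the error bound.

\section{The log transform: dividing two forward solutions}\label{sec:log}

Let $Y$ be a Markov process in $\Rn$ with c\`adl\`ag paths and an arbitrary prior. Write $L_t$ for its generator and $L_t^*$ for the adjoint. We allow $Y$ to explode; any event concerning $Y_t$ includes survival up to time $t$. A \emph{rate} is a function $0\le f\in C_c^\infty(\Rn\times(0,T))$. It assigns to a path $\omega$ the weight
\[
w_t(\omega)=\exp\Big(-\int_0^tf(\omega_s,s)\,ds\Big).
\]
Below, $C^{2,1}$ means twice continuously differentiable in space and once in time.

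\medskip
\noindent\textbf{Assumption (K).} For every rate $f$, the measure $\E[w_t(Y);\,Y_t\in dx]$ has a density $\mu^f(x,t)$ of class $C^{2,1}$ on $\Rn\times(0,T]$, and
\begin{equation}\label{eq:kfe}
\partial_t\mu^f=L_t^*\mu^f-f\mu^f .
\end{equation}
The marginal density $\mu=\mu^0$ is positive on $\Rn\times(0,T]$.
\medskip

Equation~\eqref{eq:kfe} is the forward equation, which~\cite{MZDK} takes for granted, written for $Y$ killed at rate $f$. Positivity of $\mu$ is needed to define $S$.

\subsection{The connection with the controlled process}

Fix $\epsilon>0$. By~\eqref{eq:kfe} with $f=0$, the function $S(x,\tau)=\epsilon\log\mu(x,T-\tau)$ solves the HJ equation
\begin{equation}\label{eq:hj}
\partial_\tau S+\epsilon e^{-S/\epsilon}L_{T-\tau}^*e^{S/\epsilon}=0.
\end{equation}
This is the solution used by the HJ-sampler. Define
\begin{equation}\label{eq:G}
G_tv=\frac{L_t^*(\mu v)-vL_t^*\mu}{\mu},
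\qquad\text{so that}\qquad
G_t^*\rho=\mu L_t\Big(\frac\rho\mu\Big)-\frac\rho\mu\,L_t^*\mu .
\end{equation}
On substituting $\mu=e^{S/\epsilon}$, the equation $\partial_\tau\rho=G^*_{T-\tau}\rho$ becomes the generalized Fokker--Planck equation of~\cite{MZDK}. Thus the HJ-sampler is the process with generator $G_{T-\tau}$, started at the observation.

Now fix a rate and put $u=\mu^f/\mu$. Equation~\eqref{eq:kfe} gives
\[
\mu\,\partial_tu=\partial_t\mu^f-u\,\partial_t\mu=L_t^*(\mu u)-f\mu u-uL_t^*\mu .
\]
Moreover $0\le w_t\le1$, and $w_t=1$ for small $t$. Hence
\begin{equation}\label{eq:u}
\partial_tu=G_tu-fu,\qquad 0\le u\le1,\qquad u(\cdot,t)=1\ \text{ for small }t.
\end{equation}

\subsection{The connection with Bayesian inference}\label{sec:bayes}

The posterior $\Pi_y$ is a regular conditional law of $(Y_t)_{0\le t<T}$ given $Y_T=y$. By the definition of $\mu^f$,
\begin{equation}\label{eq:bayes}
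\int w_T\,d\Pi_y=u(y,T)
\end{equation}
for almost every $y$. Call $y$ \emph{regular} if~\eqref{eq:bayes} holds for all rates. Both sides are $T$-Lipschitz in $f$ for the supremum norm, so countably many rates suffice, and almost every $y$ is regular.

\begin{rem}[Every observation]\label{rem:every}
A conditional law is determined only almost everywhere, so a statement about every $y$ requires a choice of version. As in~\cite{MZDK}, suppose that $Y_T$ has a density $\ell_t(x,\cdot)$ given $Y_t=x$, and that for every $y$ the posterior is given by Bayes' formula,
\begin{equation}\label{eq:likelihood}
d\Pi_y=\frac{\ell_t(Y_t,y)}{\mu(y,T)}\,dP\qquad\text{on paths up to any time }t<T.
\end{equation}
If $\ell_t$ is continuous in $y$, these probability densities are $L^1$-continuous in $y$ by Scheff\'e's lemma. The weight $w_T$ depends only on the path up to some $t<T$. So both sides of~\eqref{eq:bayes} are continuous in $y$, and every $y$ is regular.
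\end{rem}

\section{Exactness of the HJ-sampler}\label{sec:sampler}

\subsection{General stochastic processes}

As usual, we say that $Z$ has generator $G_{T-\tau}$ if
\[
v(Z_\tau,\tau)-\int_0^\tau(\partial_r+G_{T-r})v(Z_r,r)\,dr
\]
is a local martingale on $[0,T)$ for each bounded $C^{2,1}$ function $v$ on which~\eqref{eq:G} is defined.

\begin{theorem}\label{thm:general}
Assume (K), and let $y$ be regular. Let $Z$ be a c\`adl\`ag process on $[0,T)$ with generator $G_{T-\tau}$ and $Z_0=y$. Then $Z_{T-}$ exists almost surely, and the reversed path $\check Z_t=Z_{(T-t)-}$, $0\le t<T$, has law $\Pi_y$.
\end{theorem}

The left limits serve only to make the reversed path right-continuous.

\begin{proof}
Fix a rate $f$. By~\eqref{eq:u}, the process
\begin{equation}\label{eq:M}
M_\tau=u(Z_\tau,T-\tau)\exp\Big(-\int_0^\tau f(Z_r,T-r)\,dr\Big)
\end{equation}
has zero drift and takes values in $[0,1]$. It is therefore a martingale. It starts at $u(y,T)$ and equals $w_T(\check Z)$ for $\tau$ close to $T$. With~\eqref{eq:bayes}, this gives
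\[
\E\,w_T(\check Z)=\int w_T\,d\Pi_y\qquad\text{for every rate }f.
\]

These expectations determine the law of a right-continuous path. Indeed, fix times $t_1,\dots,t_k\in(0,T)$ and functions $0\le g_i\in C_c^\infty(\Rn)$. Take $f(x,t)=\sum_ig_i(x)\eta(t-t_i)$, where $\eta$ is a smooth probability density supported in $(0,\delta)$. As $\delta\to0$, we have $w_T(\omega)\to\exp(-\sum_ig_i(\omega_{t_i}))$. Next let $g_i$ vanish on a closed set $K_i$ and increase to infinity off it. Bounded convergence shows that both laws give the same probability to $\{\omega_{t_1}\in K_1,\dots,\omega_{t_k}\in K_k\}$. So they agree on the time interval $(0,T)$. Posterior paths are right-continuous at $0$, which gives the existence of $Z_{T-}$ and the equality on $[0,T)$.
\end{proof}

\begin{rem}[The Fokker--Planck formulation]
For a single marginal, the forward equation without killing is enough. Fix $s\in(0,T)$ and $g\in C_c^\infty(\Rn)$, and replace $w_t$ by $g(Y_s)$ for $t\ge s$. Suppose that the weighted density is continuous for $t\geq s$ and solves the forward equation classically for $t>s$. Its quotient $u$ by $\mu$ is bounded and satisfies $\partial_tu=G_tu$ and $u(\cdot,s)=g$. Hence $\E g(Z_{T-s})=u(y,T)$, which is the continuous version of $\E[g(Y_s)\mid Y_T=y]$. Likewise, $\int u(x,T-\tau)\rho(dx,\tau)$ is constant for any solution of $\partial_\tau\rho=G_{T-\tau}^*\rho$ that can be tested against $u$. So any such solution starting at $\delta_y$ consists of the posterior marginals.

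The converse is the computation of~\cite{MZDK}, which we do not use. If $\nu=\ell_{T-\tau}(\cdot,y)/\mu(y,T)$ solves the backward equation $\partial_\tau\nu=L\nu$, then the posterior density $\rho=\mu(\cdot,T-\tau)\nu$ satisfies $\partial_\tau\rho=\mu L\nu-\nu L^*\mu=G^*\rho$.
\end{rem}

\begin{rem}[Other observation times and partial observations]
The density $\mu$ does not depend on $T$. For an observation at time $s<T$, the theorem therefore applies with $S(x,\tau+T-s)$. If only a function of $Y_T$ is observed, the posterior is the mixture of the laws $\Pi_y$ over the conditional law of $Y_T$. It is sampled by drawing $Z_0$ from that conditional law.
\end{rem}

\subsection{SDEs}\label{sec:sde}

Let $dY_t=b(Y_t,t)\,dt+\sqrt\epsilon\,\sigma(Y_t,t)\,dW_t$, where $W$ is an $m$-dimensional Brownian motion, and put $D=\sigma\sigma^\top$. We assume that $b$ is $C^1$ and $\sigma$ is $C^2$ in $x$, with the functions and these derivatives jointly continuous. We impose no growth condition, and $D$ may be singular. The adjoint generator is
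\[
L_t^*v=\tfrac\epsilon2\Tr(D\nabla^2v)+\beta\cdot\nabla v+cv,
\qquad
\beta_i=-b_i+\epsilon\sum_j\partial_jD_{ij},
\qquad
c=-\nabla\cdot b+\tfrac\epsilon2\sum_{i,j}\partial_i\partial_jD_{ij}.
\]
In~\eqref{eq:G}, every term in which $v$ is not differentiated cancels. What remains is
\[
G_tv=\tfrac\epsilon2\Tr(D\nabla^2v)+(\beta+\epsilon D\nabla\log\mu)\cdot\nabla v .
\]
By It\^o's formula, $G_{T-\tau}$ is the generator of the controlled SDE of~\cite[Appendix~C]{MZDK},
\begin{equation}\label{eq:Z}
dZ_\tau=\big(\beta+D\,\nabla S(Z_\tau,\tau)\big)\,d\tau+\sqrt\epsilon\,\sigma\,dW_\tau,\qquad Z_0=y,
\end{equation}
where $\beta$, $D$ and $\sigma$ are evaluated at $(Z_\tau,T-\tau)$. So Theorem~\ref{thm:general} applies to any solution on $[0,T)$, which is the claim of~\cite{MZDK}. The same martingale shows that a solution exists.

\begin{theorem}\label{thm:sde}
Let $b,\sigma$ be as above, assume (K), and let $y$ be regular. Then~\eqref{eq:Z} has a unique strong solution on $[0,T)$. It extends continuously to $[0,T]$, and $(Z_{T-t})_{0\le t<T}$ has law $\Pi_y$.
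\end{theorem}

\begin{proof}
The coefficients of~\eqref{eq:Z} are locally Lipschitz in $x$ on $\Rn\times[0,T)$. So there is a unique solution up to a time $\zeta\in(0,T]$, and it is unbounded near $\zeta$ if $\zeta<T$. By Theorem~\ref{thm:general}, it suffices to prove that $\zeta=T$.

Stop~\eqref{eq:M} when $|Z_\tau|\ge k$ or $\tau=T-T/k$, use $u\le1$, and let $k\to\infty$. This gives
\[
\int w_T\,d\Pi_y\le\E\exp\Big(-\int_0^\zeta f(Z_r,T-r)\,dr\Big).
\]
Let $f$ increase to infinity on $\{|x|>R\}\times(\delta,T-\delta)$ and vanish elsewhere. A path that explodes at a time in $(\delta,T-\delta)$ spends positive time in this set. Therefore
\[
\Pi_y\Big(\sup_{\delta\le t\le T-\delta}|\omega_t|\le R\Big)\le1-P(\delta<\zeta<T-\delta).
\]
The left side tends to $1$ as $R\to\infty$. Now let $\delta\to0$.
\end{proof}

\begin{rem}[The control problem]
The optimality of $Z$ is not needed above. It follows from the usual completion of the square~\cite{FS}. Suppose that $S$ is $C^{2,1}$ up to $\tau=T$, and let $dX=(\beta+Da)\,d\tau+\sqrt\epsilon\,\sigma\,dW$ on $[0,T]$ with $X_0=y$, for a control $a$ of almost surely finite energy. It\^o's formula and~\eqref{eq:hj} give
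\[
\int_0^T\!\big(\tfrac12a^\top Da-\epsilon c\big)d\tau-S(X_T,T)
=-S(y,0)+\tfrac12\int_0^T\!|\sigma^\top(a-\nabla S)|^2d\tau-\sqrt\epsilon\int_0^T\!\nabla S^\top\sigma\,dW.
\]
Whenever the last integral has mean zero, the expected cost on the left is at least $-S(y,0)$, with equality if $a=\nabla S$.
\end{rem}

\section{Examples}\label{sec:examples}

For an SDE, \eqref{eq:kfe} always holds in the sense of distributions, so the main content of (K) is interior regularity. If $b$ and $\sigma$ are smooth, we can write
\[
L_t^*-\partial_t=\sum_{j=1}^mV_j^2+V_0+c,\qquad V_j=\sqrt{\epsilon/2}\,\sum_i\sigma_{ij}\partial_i\quad(1\le j\le m),
\]
with a vector field $V_0$ on space-time. \emph{H\"ormander's condition} says that $V_0,\dots,V_m$ and their iterated brackets span $\R^{n+1}$ at each point. It holds when $D$ is invertible.

\begin{prop}\label{prop:check}
Let $b,\sigma$ be $C^\infty$ on $\Rn\times[0,\infty)$, and let the prior be arbitrary. Suppose either that $D$ is invertible everywhere, or that H\"ormander's condition holds and $\mu>0$. Then (K) holds, \eqref{eq:likelihood} defines $\Pi_y$ for every $y$, and every $y$ is regular.
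\end{prop}

The proof is in Appendix~\ref{app:check}.

\begin{example}[Additive noise]
For $D=I$, Theorem~\ref{thm:sde} holds for every smooth drift, every prior and every observation. This includes the Brownian and nondegenerate Ornstein--Uhlenbeck examples of~\cite{MZDK}, with their discontinuous priors. It also includes the drift $b(x,t)=\sin(4\pi t)+x^2$ used there, for which $Y$ can explode.
\end{example}

\begin{example}[Degenerate noise]
The remaining model in~\cite{MZDK} is $dY_1=Y_2\,dt$, $dY_2=-(Y_1+Y_2)\,dt+\sqrt\epsilon\,dW$. Here $V_1$ and $[V_1,V_0]$ are nonzero multiples of $\partial_2$ and $\partial_2-\partial_1$, so H\"ormander's condition holds. The transition laws are nondegenerate Gaussians, so $\mu>0$. Again Theorem~\ref{thm:sde} holds for every prior and every observation.
\end{example}

\section{Summary}\label{sec:summary}

The quotient of the killed density by the marginal density is both a posterior expectation and a Feynman--Kac expectation for the HJ-sampler. Under (K), this identifies the path law of the sampler for a general process, and it excludes explosion for SDEs. The argument needs a positive density and classical solutions. It therefore does not replace the time reversal theorems of~\cite{HP,MNS,CCGL} when the density vanishes or has only weak derivatives. For processes with jumps, (K) and the existence of the sampler have to be checked in each model. We have not considered time discretization.

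\appendix

\section{Regularity for SDEs with smooth coefficients}\label{app:check}

This appendix proves Proposition~\ref{prop:check}, that is, it establishes regularity of the kind assumed in~\cite{MZDK}. We use two classical facts.
\begin{itemize}
\item \emph{H\"ormander's theorem}~\cite[Theorem~1.1]{Hormander}. Let $V_0,\dots,V_m$ be smooth real vector fields on an open set which, with their iterated brackets, span the whole space at each point. Let $h$ be smooth. Then every distribution annihilated by $\sum_{j\ge1}V_j^2+V_0+h$ is a smooth function.
\item \emph{The strong maximum principle}~\cite[Chapter~2]{Friedman}. Consider a linear homogeneous parabolic equation on $\Rn\times(0,\infty)$ with continuous coefficients and positive definite principal part. A nonnegative classical solution that vanishes at $(x_0,t_0)$ vanishes on $\Rn\times(0,t_0]$.
\end{itemize}

Let $\phi\in C_c^\infty(\Rn\times(0,\infty))$. Apply It\^o's formula to $w_t(Y)\phi(Y_t,t)$ up to the exit from a large ball, and let the radius tend to infinity. The boundary terms vanish, so
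\[
\E\int w_t(Y)\,(\partial_t+L_t-f)\phi(Y_t,t)\,dt=0,
\]
where the integral runs over the lifetime of $Y$. This is~\eqref{eq:kfe} in the sense of distributions. H\"ormander's theorem with $h=c-f$ gives a smooth density $\mu^f$. It is the density at every $t>0$, because $t\mapsto\E[w_t(Y)g(Y_t)]$ is continuous for $g\in C_c(\Rn)$. If $D$ is invertible, a zero of $\mu$ would force $\mu=0$ at all earlier times. This is impossible, since $Y$ has a positive lifetime. Thus (K) holds.

Now start $Y$ from $x$ at time $t<T$. By the same argument, its density is a smooth solution of the forward equation on $U=\Rn\times(t,T+1)$, with $L^1$ norm at most $T+1$. The integrable solutions form a closed subspace of $L^1(U)$, and its inclusion in $C(U)$ is continuous by the closed graph theorem. Hence $\ell_t(x,y)$ is continuous in $y$, and is bounded uniformly in $x$ for $y$ in a compact set.

By the Markov property, for $t<t'<T$ and any event $A$ determined by time $t$,
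\[
\E\,\ell_t(Y_t,y)=\mu(y,T),\qquad \E[\ell_{t'}(Y_{t'},y);A]=\E[\ell_t(Y_t,y);A]
\]
for almost every $y$. All these expressions are continuous in $y$ by dominated convergence, so the identities hold for every $y$. The measures in~\eqref{eq:likelihood} are therefore consistent probability measures, and Kolmogorov's extension theorem gives $\Pi_y$. Every $y$ is regular by Remark~\ref{rem:every}. \qed

\section{Error estimation for an approximate control}\label{app:error}

In practice, $\nabla S$ is replaced by an approximation $\alpha$. The resulting error is estimated informally in \cite[Appendix~C.3]{MZDK}, following~\cite{KFL}, by differentiating the Wasserstein distance $W_2$ and assuming a smooth optimal transport map. The standard synchronous coupling (see, for example,~\cite[Section~5]{TZ}) gives the same bound without that assumption.

\begin{prop}
In the setting of Section~\ref{sec:sde}, assume (K). Suppose that $D$ depends only on $t$, with $D(t)\preceq C_D(t)I$ for an integrable function $C_D$. Suppose that $b$ and the measurable function $\alpha$ are Lipschitz in $x$ with constants $L_b$ and $L_\alpha$, and that $\alpha(0,\cdot)$ is integrable. Let $\tilde Z$ solve~\eqref{eq:Z} with $\alpha$ in place of $\nabla S$, and let $\rho_y(t)$ and $\tilde\rho_y(t)$ be the laws of $Z_t$ and $\tilde Z_t$. Put $C_1(\tau)=L_b+L_\alpha C_D(T-\tau)$. If $y$ is distributed as $Y_T$, then for $0\le t\le T$,
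\[
\Big(\E\,W_2\big(\rho_y(t),\tilde\rho_y(t)\big)^2\Big)^{1/2}
\le B(t):=\int_0^te^{\int_\tau^tC_1}\,C_D(T-\tau)\Big(\E\big|(\nabla S-\alpha)(Y_{T-\tau},\tau)\big|^2\Big)^{1/2}d\tau .
\]
Consequently $P\big(W_2(\rho_y(t),\tilde\rho_y(t))\ge\lambda\big)\le B(t)^2/\lambda^2$ for $\lambda>0$.
\end{prop}

\begin{proof}
The noise term of either equation is a continuous martingale with deterministic covariation. It is thus a Gaussian process whose law depends only on $\epsilon D$. Since $\tilde Z$ is determined pathwise by its noise, we may build it from the noise of $Z$. Here $\beta=-b$, so subtracting the two equations gives
\[
\Big|\frac{d}{d\tau}(Z_\tau-\tilde Z_\tau)\Big|\le C_1(\tau)|Z_\tau-\tilde Z_\tau|+C_D(T-\tau)\big|(\nabla S-\alpha)(Z_\tau,\tau)\big| .
\]
By Gr\"onwall's inequality, and by continuity when $t=T$,
\[
|Z_t-\tilde Z_t|\le\int_0^te^{\int_\tau^tC_1}\,C_D(T-\tau)\big|(\nabla S-\alpha)(Z_\tau,\tau)\big|\,d\tau .
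\]
When $y$ is distributed as $Y_T$, Theorem~\ref{thm:sde} shows that $Z_\tau$ is distributed as $Y_{T-\tau}$. Take $L^2$ norms and use Minkowski's inequality. The last assertion is Markov's inequality.
\end{proof}

\end{document}
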